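\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,array}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\title{A Short Proof Of The Lower Bound For\\
Gradient-Free Smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of an $L$-smooth convex function on $\R^d$, with
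a minimizer of norm at most $R$, from exact function values. Dorn et al.\
proved that adaptive randomized algorithms need
$\Omega(d\min\{d,\sqrt{LR^2/\eps}\})$ values to reach accuracy
$\eps\le LR^2/32$. Their proof rests on a matrix-weighted Brascamp--Lieb
inequality on slices of the positive-definite cone. We give a short proof that
uses Pr\'ekopa's theorem and the midpoint inequality for log-concave functions
in its place. Our hard instance is a Gaussian least-squares problem, and its
analysis needs no success amplification, no high moments, and no estimate of a
smallest singular value. We obtain the full theorem, for the same algorithms
and parameters, with slightly better constants. The bound under prescribed
strong convexity follows.
\end{abstract}

\section{Introduction}
A gradient-free method learns about its objective one real number at a time.
About $d$ values simulate a gradient, so acceleration minimizes a smooth convex
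function with $O(d\sqrt{LR^2/\eps})$ values \citep{NS17}. For a quadratic,
$O(d^2)$ values reveal every coefficient. A matching lower bound must exclude
any gain from adaptive queries whose answers have infinite precision.

Earlier lower bounds differ in the oracle and in the algorithms they cover.
\citet{Yao75} treated deterministic exact minimization of quadratics.
\citet{Kerger26} and \citet{ZZQL26} treated nonsmooth convex objectives. For
smooth objectives, \citet{Wu26} obtained the order
$d\min\{\sqrt{LR^2/\eps},(d/\log(ed))^{1/3}\}$ for deterministic algorithms
with bounded queries. The bounds of \citet{BHSW20}, \citet{DEM26}, and
\citet{Shamir26} allow randomization, but count matrix--vector products and so
lack the factor $d$. Those of \citet{Lobanov26} concern the weaker comparison
oracle.

\citet[Theorem~2.1]{Dorn26} proved the lower bound of order
$d\min\{d,\sqrt{LR^2/\eps}\}$ for randomized algorithms with unrestricted
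exact-value queries. Theirs is the only earlier proof we know. It compares
$\E W^{-1}$ with $(\E W)^{-1}$ on every affine slice of a Wishart law. The
comparison is obtained by extending the matrix-weighted Brascamp--Lieb
inequality of \citet{CE19} to convex domains, through a Neumann problem and a
Bochner identity. Here we show that the lower bound does not need this
comparison.

\paragraph{Contributions.}
\emph{A scalar information bound.} For a smooth log-concave prior, we bound
the log-Laplace transform at half the conditional mean of the score. After $T$
adaptive linear measurements, its expectation is at most $(\frac12+\log2)T$
(Proposition~\ref{prop:score}). For a Wishart prior this transform is a
log-determinant. It follows that small Rayleigh quotients are expensive to
find (Proposition~\ref{prop:rayleigh}).

\emph{A one-run reduction.} An approximate solution of a Gaussian
least-squares problem is itself a vector with a small Rayleigh quotient
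(Lemma~\ref{lem:success}). The success probability $2/3$ is used as it stands.

\emph{The full statement.} We recover the theorem of \citet{Dorn26} with
$3000$ in place of $4096$ and $d/2$ in place of $5d/16$
(Theorem~\ref{thm:main}). The Wishart prior, the conditioning on affine fibers,
and the integration by parts along them are taken from their proof.
Table~\ref{tab:proofs} compares the two arguments, and
Appendix~\ref{app:credit} gives the source of each idea.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs. Both also use Wishart distribution
theory and the tail bound for the norm of a Gaussian matrix.}
\label{tab:proofs}
\renewcommand{\arraystretch}{1.15}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X
 >{\raggedright\arraybackslash}X@{}}
\toprule
Step&\citet{Dorn26}&This paper\\
\midrule
Analytic input&Matrix-weighted variance inequality, Neumann regularity,
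curvature calculation, exhaustion&Pr\'ekopa's theorem and a midpoint
inequality\\
Norm of the minimizer&Moments up to order twelve&Chebyshev's inequality\\
Smallest eigenvalue&Pseudoinverse tail bound&Not needed\\
Success probability&Three runs and three validation queries&One run\\
Dimension baseline&Residual spheres and antipodal pairs&One volume ratio\\
\bottomrule
\end{tabularx}
\end{table}

\section{Problem setting and the lower bound}\label{sec:results}
We use the model of \citet{Dorn26}. The Euclidean norm is written $\|\cdot\|$
and $\log$ is the natural logarithm. The class $\mathcal C_{d,L,R}$ consists of
the convex differentiable functions on $\R^d$ that have an $L$-Lipschitz
gradient and a global minimizer of norm at most $R$. Its subclass of quadratics
with positive-definite Hessian is $\mathcal Q_{d,L,R}$.

An algorithm asks for the exact values of $f$ at $T$ points of $\R^d$ and then
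returns a point $\widehat x\in\R^d$. The budget $T$ is fixed in advance. Each
query, and the output, is a Borel function of an independent random seed and
the earlier answers, defined for all real answers. Nothing else is restricted.
We call the algorithm \emph{successful} on a class if
$\Prob\{f(\widehat x)-\min f\le\eps\}\ge2/3$ for every $f$ in that class.

\begin{theorem}[Exact-value lower bound]\label{thm:main}
Let $d\ge1$, $L,R>0$, and $0<\eps\le LR^2/32$. If an algorithm is successful
on $\mathcal C_{d,L,R}$, or only on $\mathcal Q_{d,L,R}$, then
\[
 T\ge\max\left\{\frac d2,\;
 \frac d{3000}\min\left\{d,\sqrt{\frac{LR^2}{\eps}}\right\}\right\}.
\]
\end{theorem}

The idea is explained in Section~\ref{sec:mechanism}, and the complete proof is
Appendix~\ref{app:proof}. The usual regularization argument then recovers
Corollary~2.4 of \citet{Dorn26}.

\begin{corollary}[Strongly convex objectives]\label{cor:strong}
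Let also $0<\mu\le L$. If an algorithm is successful on the $\mu$-strongly
convex members of $\mathcal Q_{d,L,R}$, then
\[
 T\ge\max\left\{\frac d2,\;\frac{dK}{4096}\right\},\qquad
 K=\min\left\{d,\sqrt{\frac L\mu},\sqrt{\frac{LR^2}{\eps}}\right\}.
\]
\end{corollary}
\begin{proof}
The bound $T\ge d/2$ uses only quadratics with Hessian $LI$
(Lemma~\ref{lem:baseline}). It settles the case $K\le2048$, so let $K>2048$.
Given $f\in\mathcal Q_{d,L-\mu,R}$, run the algorithm on
$f+\mu\|\cdot\|^2/2$. This function is $\mu$-strongly convex and lies in
$\mathcal Q_{d,L,R}$, since the penalty cannot increase the norm of the
minimizer. A successful output minimizes $f$ to accuracy
$\eps'=\eps+\mu R^2/2\le3LR^2/(2K^2)$. As $L-\mu\ge0.96L$, we have
$(L-\mu)R^2/\eps'\ge(0.8K)^2>32$. Theorem~\ref{thm:main} gives
$T\ge0.8\,dK/3000\ge dK/4096$.
\end{proof}

\section{Why log-concavity is enough}\label{sec:mechanism}
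Take a standard Gaussian matrix $G=[A,b]$ with $d+m$ rows and $d+1$ columns,
where $m$ is much smaller than $d$. With $W=G^\top G$ and $z=(x,1)$, the
objective is
\[
 F(x)=\|Ax+b\|^2=z^\top Wz .
\]
Each value of $F$ is a linear measurement of $W$. Typically $\min F\approx m$
and $\|x^\star\|^2\approx d/m$. A point whose error is a small multiple of $m$
therefore has $\|z\|^2/z^\top Wz$ of order $d/m^2$. We show that $T$
measurements can only bring the mean of this ratio to order $(1+T/d)/m$. Hence
$T\gtrsim d^2/m$. This is the theorem, because $L\asymp d$, $R^2\asymp d/m$,
and $\eps\asymp m$ give $\sqrt{LR^2/\eps}\asymp d/m$.

To bound the ratio, consider the marginal density $q$ of $W$ on the
$T$-dimensional subspace that was measured. It is log-concave. If $a$ is the
observed point and $\theta=-\nabla\log q(a)$, then
\[
 q(w)\,e^{\langle\theta,w-a\rangle/2}\le\sqrt{q(w)q(a)}
 \le q\Big(\frac{w+a}2\Big),
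\]
and the right side has integral $2^T$. This bounds the Laplace transform of $W$
at $\theta/2$, which is a negative power of $\det(I-\theta)$. Since $\theta$
has mean zero, the determinant bound controls the largest eigenvalue of
$I-\theta$ in expectation. Finally, $I-\theta$ is an affine function of the
posterior mean of $W^{-1}$, and that mean controls the ratio.

\section{Conclusion and open questions}
The exact-value lower bound follows from the log-concavity of the Wishart law
and the formula for its Laplace transform. The smooth norm transfers and
saddle-point bounds that \citet{Dorn26} deduce from their Theorem~2.1 and
Corollary~2.4 can now rest on this proof. We do not reprove their sharp
affine-slice comparison, which is of independent interest.

The argument does not address their question on the joint dependence on a
growing condition number and on $\log(1/\eps)$. We also do not know whether
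Proposition~\ref{prop:score} has an analogue for maxima of linear forms, the
observations that arise in the nonsmooth bound of \citet{ZZQL26}.

\appendix
\section*{Guide to the appendices}
Appendix~\ref{app:proof} proves Theorem~\ref{thm:main}, starting with the
information bound and ending with the choice of parameters.
Appendix~\ref{app:credit} relates each step to earlier work.

\paragraph{Notation and external inputs.}
The space $\Sym_k$ of symmetric $k\times k$ matrices carries the inner product
$\tr(AB)$. For $n\ge k$, the Wishart law $\mathcal W_k(n,\Sigma)$ is the law of
$G^\top G$, where $G$ has $n$ independent $N(0,\Sigma)$ rows and
$\Sigma\succ0$. We use four classical facts.
\begin{itemize}\itemsep2pt
\item[(F1)] Marginals of a log-concave density are log-concave
\citep{Prekopa73}.
\item[(F2)] The density of $\mathcal W_k(n,\Sigma)$ is proportional to
$(\det W)^{(n-k-1)/2}e^{-\tr(\Sigma^{-1}W)/2}$ on $W\succ0$
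\citep[Theorem~3.2.1]{Muirhead82}.
\item[(F3)] If $W\sim\mathcal W_k(n,\Sigma)$ and $x\ne0$ is fixed, then
$x^\top\Sigma^{-1}x/x^\top W^{-1}x\sim\chi^2_{n-k+1}$
\citep[Theorem~3.2.12]{Muirhead82}.
\item[(F4)] A standard Gaussian $n\times d$ matrix $A$ satisfies
$\Prob\{\|A\|_\op>\sqrt n+\sqrt d+t\}\le e^{-t^2/2}$ for $t>0$
\citep[Theorem~II.13]{DS01}.
\end{itemize}
Recall also that a $\chi^2_\ell$ variable with $\ell>4$ has moments $\ell$,
$\ell(\ell+2)$, $1/(\ell-2)$, and $1/[(\ell-2)(\ell-4)]$ of orders $1$, $2$,
$-1$, and $-2$.

\section{Proof of the lower bound}\label{app:proof}

\subsection{Adaptive measurements and their fibers}
Consider a deterministic Borel algorithm that makes $T<N$ adaptive linear
measurements $\langle\ell_t,w\rangle$ of a vector $w\in\R^N$. We may assume
that it measures orthonormal directions. Indeed, let $u_t$ be the normalized
component of $\ell_t$ orthogonal to $u_1,\dots,u_{t-1}$. If that component is
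zero, use the first coordinate vector outside their span in place of $\ell_t$.
The numbers $y_i=\langle u_i,w\rangle$, $i\le t$, determine
$\langle\ell_t,w\rangle$, and $u_t$ is a Borel function of
$(y_1,\dots,y_{t-1})\in\R^{t-1}$.

For a transcript $y\in\R^T$, put
\[
 S_y=\operatorname{span}\{u_1,\dots,u_T\},\qquad
 a_y=\sum_{t=1}^Ty_tu_t,\qquad \mathcal F_y=a_y+S_y^\perp.
\]
The fiber $\mathcal F_y$ is exactly the set of inputs with transcript $y$. It
carries $(N-T)$-dimensional Lebesgue measure, and each $w\in\mathcal F_y$
satisfies $\|w\|\ge\|a_y\|=\|y\|$.

\begin{lemma}[Integration over fibers]\label{lem:fibers}
For every Borel function $\varphi\ge0$,
\begin{equation}\label{eq:fibers}
 \int_{\R^N}\varphi=\int_{\R^T}\Big(\int_{\mathcal F_y}\varphi\Big)\,dy.
\end{equation}
Hence, if a random input has density $p$, its conditional law given the
transcript $y$ has density proportional to $p$ on $\mathcal F_y$.
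\end{lemma}
\begin{proof}
Fix $y_1,\dots,y_{t-1}$. This fixes the current fiber and the unit vector
$u_t$, which is parallel to it. The next fibers are its sections
$\langle u_t,w\rangle=y_t$, so Fubini's theorem and induction on $t$ give
\eqref{eq:fibers}. The inner integral is Borel in $y$, because Gram--Schmidt
supplies a Borel orthonormal basis of $S_y^\perp$. For the last claim, apply
\eqref{eq:fibers} to $\varphi p$ times the indicator of a set of transcripts.
\end{proof}

\subsection{A score budget for log-concave priors}
Let $p$ be a log-concave $C^1$ density on $\R^N$ such that
$p(w)+\|\nabla p(w)\|\le c_1e^{-c_2\|w\|}$ for some $c_1,c_2>0$. Define its
score and its log-Laplace transform by
\[
 s(w)=-\frac{\nabla p(w)}{p(w)},\qquad
 \Lambda(\xi)=\log\int e^{\langle\xi,w\rangle}p(w)\,dw.
\]
Set $s=0$ where $p=0$. The gradient vanishes at such points, so $sp=-\nabla p$
everywhere. The exponential decay justifies each differentiation under the
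integral and each integration by parts below.

\begin{proposition}[Score budget]\label{prop:score}
Let $W$ have density $p$, let $Y$ be the transcript of $T$ adaptive linear
measurements of $W$, where $1\le T<N$, and put $\theta=\E[s(W)\mid Y]$. Then
\[
 \E\theta=0,\qquad \E\Lambda(\theta/2)\le\big(\tfrac12+\log2\big)T.
\]
\end{proposition}
\begin{proof}
The first claim is $\int\nabla p=0$. For the second, fix a transcript $y$ with
$\int_{\mathcal F_y}p>0$, which holds almost surely. Write $S=S_y$ and
$a=a_y$, and define
\[
 q(w)=\int_{S^\perp}p(w+v)\,dv,\qquad w\in\R^N.
\]
By Lemma~\ref{lem:fibers}, $\theta=-\nabla q(a)/q(a)$ on $\{Y=y\}$. Since $q$
is constant along $S^\perp$, we have $\theta\in S$. The restriction of $q$ to
$S$ is a marginal of $p$, so it is a log-concave probability density by (F1).
The tangent inequality for $\log q$ at $a$ reads
$q(w)\le q(a)e^{-\langle\theta,w-a\rangle}$. Together with the midpoint
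inequality, it gives
\[
 q(w)\,e^{\langle\theta,w-a\rangle/2}\le\sqrt{q(w)q(a)}
 \le q\Big(\frac{w+a}2\Big),\qquad w\in S.
\]
Integrate over $S$. The right side gives $2^T$. The left side gives
$e^{\Lambda(\theta/2)-\langle\theta,a\rangle/2}$, because $\theta\in S$. Thus,
almost surely,
\begin{equation}\label{eq:midpoint}
 \Lambda(\theta/2)\le\tfrac12\langle\theta,a_Y\rangle+T\log2.
\end{equation}

It remains to average. The vector field $w$ has divergence $N$ on $\R^N$, and
the field $w-a_y$ is tangent to $\mathcal F_y$ with divergence $N-T$ there.
Integration by parts therefore gives
\[
 \E\langle s(W),W\rangle=N,\qquad
 \E[\langle s(W),W-a_Y\rangle\mid Y]=N-T.
\]
Both inner products are integrable, since $\|a_Y\|\le\|W\|$. Subtracting,
\begin{equation}\label{eq:count}
 \E\langle\theta,a_Y\rangle=\E\langle s(W),a_Y\rangle=T.
\end{equation}
Take expectations in \eqref{eq:midpoint}.
\end{proof}

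\begin{remark}[The role of adaptivity]
The law of $Y$ need not be log-concave. The function $q$ is a different object:
it is the marginal of the prior on one fixed subspace, which we choose after
seeing $y$.
\end{remark}

\subsection{The cost of a small Rayleigh quotient}
From now on, $m\ge5$ is an integer, $n=d+m$, and $G$ is a standard Gaussian
$n\times(d+1)$ matrix. Put $W=G^\top G$ and $N=\dim\Sym_{d+1}=(d+1)(d+2)/2$.

\begin{proposition}[Rayleigh-quotient budget]\label{prop:rayleigh}
If a randomized algorithm makes $T$ adaptive linear measurements of $W$, where
$1\le T<N$, and returns a nonzero vector $z\in\R^{d+1}$, then
\[
 \E\frac{\|z\|^2}{z^\top Wz}\le\frac{2+10T/n}{m-2}.
\]
\end{proposition}
\begin{proof}
By conditioning on the seed, we may take the algorithm to be deterministic. By
(F2), $W$ has density $p\propto(\det W)^{(m-2)/2}e^{-\tr W/2}$ on $W\succ0$.
Extended by zero, $p$ is log-concave. It is $C^1$ because the exponent exceeds
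one and the determinant vanishes on the boundary of the cone. Both $p$ and
$\nabla p$ decay exponentially, since the trace dominates the Frobenius norm on
the cone. So Proposition~\ref{prop:score} applies.

The score is $s(W)=\frac12(I-(m-2)W^{-1})$. Hence
\[
 I-\theta=\tfrac12(I+J)\succ0,\qquad\text{where } J=(m-2)\,\E[W^{-1}\mid Y].
\]
The Gaussian integral over the $n$ rows of $G$ gives
$\Lambda(\theta/2)=-\frac n2\log\det(I-\theta)$. Let $\lambda_i$ be the
eigenvalues of $I-\theta$. Since $\E\sum_i(\lambda_i-1)=-\E\tr\theta=0$,
\[
 \E\sum_i(\lambda_i-1-\log\lambda_i)=\frac2n\,\E\Lambda(\theta/2)
 \le(1+2\log2)\frac Tn.
\]
Every summand is nonnegative, so we keep only the one with
$\lambda=(1+\|J\|_\op)/2$. It is at least $\lambda/2-\log2$, because
$\log(\lambda/2)\le\lambda/2-1$. With $\log2<3/4$, we obtain
\begin{equation}\label{eq:operator}
 \E\|J\|_\op\le4\log2-1+4(1+2\log2)\frac Tn\le2+\frac{10T}n.
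\end{equation}
Finally, $v=z/\|z\|$ is a function of $Y$, and
$1/(v^\top Wv)\le v^\top W^{-1}v$ by the Cauchy--Schwarz inequality. The
conditional mean of the last quantity is
$v^\top Jv/(m-2)\le\|J\|_\op/(m-2)$.
\end{proof}

\subsection{Gaussian least squares}
Write $G=[A,b]$, where $b$ is the last column, and put $H=A^\top A$. Let
$x^\star=-H^{-1}A^\top b$ and $r=\|x^\star\|$. With $z=(x,1)$, define
\[
 F(x)=\|Ax+b\|^2=z^\top Wz=F^\star+(x-x^\star)^\top H(x-x^\star),
 \qquad F^\star=\min F.
\]

\begin{lemma}[Three chi-square laws]\label{lem:laws}
\emph{(a)} $F^\star\sim\chi^2_m$ is independent of $x^\star$.
\emph{(b)} $r^2=U/V$ with independent $U\sim\chi^2_d$ and $V\sim\chi^2_{m+1}$.
\emph{(c)} $x^{\star\top}H^{-1}x^\star=r^2(1+r^2)/V'$ with
$V'\sim\chi^2_{m+2}$.
\end{lemma}
\begin{proof}
Given $A$, the projections of $b$ onto the range of $A$ and onto its
$m$-dimensional orthogonal complement are independent. The first determines
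$x^\star\sim N(0,H^{-1})$, and the second has squared norm $F^\star$. This
proves (a). The vector $\xi=H^{1/2}x^\star$ is standard Gaussian and
independent of $H$, and $r^2=\xi^\top H^{-1}\xi$. Conditioning on $\xi$ and
using (F3) gives (b), with $U=\|\xi\|^2$.

By (F2), the joint density of $(H,x^\star)$ at $(H,x)$ is proportional to
\[
 (\det H)^{(m-1)/2}e^{-\tr H/2}\cdot(\det H)^{1/2}e^{-x^\top Hx/2}
 =(\det H)^{m/2}e^{-\tr((I+xx^\top)H)/2}.
\]
So, given $x^\star=x$, the matrix $H$ has law
$\mathcal W_d(n+1,(I+xx^\top)^{-1})$. Now (F3) gives (c).
\end{proof}

\begin{lemma}[Smoothness and localization]\label{lem:valid}
If $25\le m\le d/50$, then the event
$\mathcal E=\{0\prec H\preceq5dI,\ r^2\le2d/(m-1)\}$ has probability at least
$9/10$.
\end{lemma}
\begin{proof}
Note that $d\ge1250$. Lemma~\ref{lem:laws}(b) gives $\E r^2=d/(m-1)$, and
Chebyshev's inequality gives
\[
 \Prob\{r^2>2\E r^2\}\le\frac{\E r^4}{(\E r^2)^2}-1
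 =\Big(1+\frac2d\Big)\Big(1+\frac2{m-3}\Big)-1<0.093.
\]
Also $\sqrt n+\sqrt d+4\le2.01\sqrt d+4\le\sqrt{5d}$. By (F4), the condition on
$H$ fails with probability at most $e^{-8}<0.001$.
\end{proof}

\begin{lemma}[Accuracy forces a small quotient]\label{lem:success}
Let $x$ be a random vector with $\Prob\{F(x)-F^\star\le m/25\}\ge3/5$. Put
$z=(x,1)$ and $\rho=\|z\|^2/z^\top Wz$. Then
\[
 \E\rho\ge\frac{2(n+1)}{13m(m+1)}.
\]
\end{lemma}
\begin{proof}
Let $\delta=m/25$ and $z^\star=(x^\star,1)$, so that $\|z^\star\|^2=1+r^2$.
Suppose that $F(x)-F^\star\le\delta$. The Cauchy--Schwarz inequality and
Lemma~\ref{lem:laws}(c) give
\begin{align*}
 \|z^\star\|^2=\langle z,z^\star\rangle+\langle x^\star-x,x^\star\rangle
 &\le\|z\|\|z^\star\|+\sqrt{\delta\,x^{\star\top}H^{-1}x^\star}\\
 &\le\|z\|\|z^\star\|+\|z^\star\|^2\sqrt{\delta/V'}.
\end{align*}
Divide by $\|z^\star\|^2$ and use $\|z\|^2=\rho F(x)\le\rho(F^\star+\delta)$.
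This shows that
\[
 \mathbf 1\{F(x)-F^\star\le\delta\}
 \le\sqrt{\rho\cdot\frac{F^\star+\delta}{1+r^2}}+\sqrt{\frac\delta{V'}}.
\]
By Lemma~\ref{lem:laws}, $\E[\delta/V']=\delta/m=1/25$ and
\[
 \E\frac{F^\star+\delta}{1+r^2}=(m+\delta)\,\E\frac V{U+V}
 =\frac{26m}{25}\cdot\frac{m+1}{n+1}.
\]
Taking expectations and applying the Cauchy--Schwarz inequality again,
\[
 \frac35\le\sqrt{\E\rho\cdot\frac{26m(m+1)}{25(n+1)}}+\frac15.\qedhere
\]
\end{proof}

\subsection{The dimension term and the constant 3000}

\begin{lemma}[Dimension baseline]\label{lem:baseline}
Let $0<\eps\le LR^2/32$. If an algorithm is successful on the quadratics
$f_w(x)=\frac L2\|x\|^2-LR\langle w,x\rangle$, $\|w\|\le1$, then $T\ge d/2$.
\end{lemma}
\begin{proof}
A value of $f_w$ amounts to one linear measurement of $w$. The minimizer is
$Rw$, and success implies $\|\widehat x/R-w\|\le1/4$. Suppose that $2T\le d-1$.
Draw $w$ uniformly from the unit ball and fix the seed. The output is constant
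on each fiber $\mathcal F_y$, so the successful inputs in it lie in a
$(d-T)$-dimensional ball of radius $1/4$. There are none if $\|y\|>1$.

Let $\omega_k$ be the volume of the unit ball of $\R^k$, with $\omega_0=1$. A
product of two unit balls lies in a ball of radius $\sqrt2$, so
$\omega_T\omega_{d-T}\le2^{d/2}\omega_d$. By \eqref{eq:fibers}, the success
probability is at most
\[
 4^{T-d}\,\frac{\omega_T\,\omega_{d-T}}{\omega_d}\le2^{2T-3d/2}<\frac12.
\]
Averaging over the seed contradicts the guarantee $2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $K=\min\{d,\sqrt{LR^2/\eps}\}$. Lemma~\ref{lem:baseline} gives $T\ge d/2$,
which proves the theorem if $K\le1500$. The theorem is also clear if $T\ge N$.
In the remaining case, choose
\[
 m=\Big\lceil\frac{25d}K\Big\rceil,\qquad
 t=\frac1R\sqrt{\frac{2d}{m-1}},\qquad
 f(x)=\frac L{10dt^2}\,F(tx).
\]
Since $1500<K\le d$, we have $25\le m\le26d/K\le d/50$. Run the algorithm on
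$f$. Each query is one linear measurement of $W$, whether or not $f$ belongs to
the class.

The Hessian of $f$ is $LH/(5d)$ and its minimizer is $x^\star/t$. Hence
$f\in\mathcal Q_{d,L,R}$ on the event $\mathcal E$ of Lemma~\ref{lem:valid}.
With probability at least $\frac9{10}\cdot\frac23=\frac35$, the output is
therefore $\eps$-accurate, and then
\[
 F(t\widehat x)-F^\star\le\frac{10dt^2\eps}L\le\frac{20d^2}{(m-1)K^2}
 \le\frac{20m^2}{625(m-1)}\le\frac m{25}.
\]
Apply Proposition~\ref{prop:rayleigh} and Lemma~\ref{lem:success} to
$z=(t\widehat x,1)$. We obtain
\[
 \frac{14T}d\ge2+\frac{10T}n\ge\frac{2(n+1)(m-2)}{13m(m+1)}
 \ge\frac{2d}{13(m+4)}\ge\frac K{195}.
\]
The first inequality uses $T\ge d/2$, the third uses $m(m+1)\le(m-2)(m+4)$ for
$m\ge8$, and the last uses $m+4\le30d/K$. Thus $T\ge dK/2730\ge dK/3000$.
\end{proof}

\section{Proof dependencies and sources}\label{app:credit}
Appendix~\ref{app:proof} imports only (F1)--(F4). It invokes no result of
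\citet{Dorn26}, but it owes several ideas to them and to others.

\paragraph{Ideas from the original proof.}
\citet{Dorn26} view exact values as linear measurements of a Wishart matrix
with $m$ spare degrees of freedom. They condition on the realized fiber, as in
Lemma~\ref{lem:fibers}, and identify $\E\|J\|_\op$ as the quantity to bound.
Their estimate, at most $2+4T/n$ in our notation, is sharper than
\eqref{eq:operator}. For the Wishart prior, \eqref{eq:count} is an averaged
form of their trace identity, and it is proved by the same integration by
parts. They also compute the norm of the minimizer by Gaussian regression and
use isotropic quadratics for the dimension term.

\paragraph{Ideas from elsewhere.}
\citet{BHSW20} used Wishart matrices, and the link between regression and small
eigenvalues, for gradient lower bounds. Orthonormalizing adaptive measurements
is standard in information-based complexity \citep{TWW88}. Comparing a
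log-concave function with its dilate is a familiar device in convex geometry;
see, for example, \citet{KM05}. Lemma~\ref{lem:laws} is classical regression
theory, and its part (c) uses normal--Wishart conjugacy.

\paragraph{New steps.}
To our knowledge, the use of \eqref{eq:midpoint} and the Wishart Laplace
transform to prove \eqref{eq:operator} is new. This step removes the
affine-slice comparison. Lemma~\ref{lem:success} is the second simplification:
it replaces the amplification, the correlation estimate, and the pseudoinverse
bound of the original proof.

\end{document}
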